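\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Asu}{Assumption}
\newtheorem{Def}{Definition}
\newtheorem{Lem}{Lemma}
\newtheorem{Rem}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\begin{document}
\title{Distributed Consensus of Nonlinear Multi-Agent Systems With Multiple Unknown High-Frequency Gains: How Many Signs Are Needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This brief asks how many of the $m$ gain signs of a strict-feedback agent a consensus controller has to know. The agents have arbitrary smooth nonlinearities, parameters with known bounds, and constant mismatched disturbances, and they receive only their neighbors' outputs. We consider continuously differentiable time-invariant controllers with $q$ states that make agreement with resting neighbors globally asymptotically and locally exponentially stable. The least number of such controllers covering all $2^m$ sign patterns is shown to be exactly $2^{\lceil m/q\rceil}$. It suffices to know the sign of one product for each block of at most $q$ consecutive gains, so a single sign is enough when $q=m$. With these signs, the proposed controllers achieve global asymptotic consensus with bounded signals on every directed graph containing a spanning tree. Without them, a supervisor using noise-free measurements achieves the same after at most $2^{\lceil m/q\rceil}-1$ switches per agent.
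\end{abstract}

\section{Introduction}
An agent that does not know the sign of its high-frequency gain must find it while it runs, for instance by a Nussbaum gain \cite{nussbaum} or by switching among candidate controllers \cite{martensson,fu}. A strict-feedback agent of order $m$ has $m$ such gains and $2^m$ possible sign patterns. Every wrong candidate can cause a large transient, so the size of the search matters.

Backstepping designs treat the signs one by one. One Nussbaum gain per step was used for a single plant in \cite{ye}. Wang, Wang, Ding, and Ji \cite{wang} carried this approach over to directed networks in which only outputs are exchanged. Their controller contains $m$ Nussbaum gains, several parameter estimators, and a reference generator with $m$ states. A family of Nussbaum functions is also used in \cite{liu23}, where the gains vary in time, and the individual directions are tuned by switching logic in \cite{huang}. In output-feedback design, by contrast, the gains can be lumped into their product \cite{liu07}. That route requires restrictions on the nonlinearities, since even $\ddot y=\dot y^3+u$ cannot be globally stabilized by continuous dynamic feedback from $y$ \cite{mazenc}. Finite controller coverings of compact plant families are known to exist for linear systems \cite{fu,anderson}. We know of no result that determines how many of the $m$ signs are needed, or how this number depends on the order of the controller.

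This brief answers both questions for the agents of \cite{wang} with constant disturbances and known parameter bounds. The contributions are as follows.
(i) We construct a smooth controller with $q$ states that uses only $\lceil m/q\rceil$ signs and yields global consensus on every directed graph with a spanning tree. Thus $m$ states, the number that \cite{wang} spends on the reference generator alone, reduce the $m$ signs to one.
(ii) Unlike output-feedback designs, the construction needs no growth condition. It uses every $q$th state with its sign and the other states only through norms, and it reuses the same $q-1$ filter states in every step of the recursion.
(iii) We prove that $\lceil m/q\rceil$ is optimal among continuously differentiable time-invariant controllers with the stability property of Definition \ref{def}. This holds already for chains of integrators.

Several tools are borrowed. The filter is a high-gain observer whose gain depends on a state norm, an idea related to \cite{praly}. Its injection terms are superlinear at infinity, as in \cite{andrieu}, and we analyze it with an implicit Lyapunov function, as in \cite{polyakov}. The network analysis uses shortage of passivity \cite{qu}, and the lower bound uses the internal model principle \cite{francis}.

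\emph{Notation:} The Euclidean norm is $|\cdot|$, and $\langle s\rangle=\sqrt{1+s^2}$. For a vector $x$, we write $\bar x_\ell=[x_1,\dots,x_\ell]^T$. Subscripts such as those in $V_z$ and $V_\xi$ denote partial derivatives. The letter $C$ denotes positive constants, and $\mathcal L_2$ is the space of square-integrable functions on $[0,\infty)$.

\section{Preliminaries and problem statement}
\subsection{Graph Theory}
The agents are the nodes $\mathcal V=\{1,\dots,n\}$ of a fixed directed graph $\mathcal G$ without self-loops. The weight $a_{ij}$ is positive if agent $i$ receives the output of agent $j$, written $j\in\mathcal N_i$, and is zero otherwise. Define the stochastic matrix $\bar A=[\bar a_{ij}]$ by $\bar a_{ij}=a_{ij}/\sum_ka_{ik}$ if $\mathcal N_i\neq\emptyset$, and by $\bar a_{ii}=1$ otherwise.

Suppose that $\mathcal G$ contains a directed spanning tree. Let $\mathcal V_1$ be the set of nodes with directed paths to all other nodes, and let $\mathcal V_2=\mathcal V\setminus\mathcal V_1$. The following facts are standard \cite{ren}. The principal submatrix $\bar A_1$ on $\mathcal V_1$ is stochastic and irreducible. Hence its eigenvalue $1$ is simple and has a positive left eigenvector $(\lambda_i)$. The principal submatrix $\bar A_2$ on $\mathcal V_2$ has spectral radius less than $1$.

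\subsection{Problem Statement}
Agent $i$ has output $y_i=x_{i,1}$, input $u_i=x_{i,m+1}$, and dynamics
\begin{equation}\label{agent}
\dot x_{i,\ell}=g_{i,\ell}x_{i,\ell+1}+\theta_i^T\varphi_{i,\ell}(\bar x_{i,\ell})+\tau_{i,\ell},\quad 1\le\ell\le m,
\end{equation}
where the $\varphi_{i,\ell}$ are known smooth functions. It measures its own state $x_i=\bar x_{i,m}$ and the outputs $y_{\mathcal N_i}$ of its neighbors.

\begin{Asu}\label{asu}
The quantities $g_{i,\ell}$, $\theta_i$, and $\tau_{i,\ell}$ are unknown constants with $\underline g\le|g_{i,\ell}|\le\bar g$, $|\theta_i|\le\bar\theta$, and $|\tau_{i,\ell}|\le\bar\tau$. The bounds $\bar g\ge\underline g>0$, $\bar\theta\ge0$, and $\bar\tau>0$ are known.
\end{Asu}

We write $\pi=(g,\theta,\tau)$ for the parameters of one agent and $\mathcal P$ for their compact range. The \emph{sign pattern} of $\pi$ is $(\sgn g_1,\dots,\sgn g_m)$.

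\begin{Rem}
Theorem 1 of \cite{wang} is stated for all bounded disturbances, but no controller can achieve its conclusion in that generality. Take $n=m=2$ and $\theta_i=0$. Let $\tau_{1,1}$ be a periodic square wave with values $\pm1$, and let the other disturbances vanish. Put $e=y_1-y_2$. If the inputs are bounded, then $\dot e-\tau_{1,1}$ is Lipschitz. At every upward jump $t$, and for small $s>0$, this gives $e(t+s)-2e(t)+e(t-s)\ge2s-Cs^2$. Hence $e$ does not tend to zero. Some restriction on the disturbances is therefore necessary, and we use the simplest one.
\end{Rem}

A \emph{controller of order $q$} for agent $i$ is a system
\begin{equation}\label{general}
\dot\omega=F(\omega,x_i,y_{\mathcal N_i}),\quad u_i=K(\omega,x_i,y_{\mathcal N_i}),\quad\omega\in\R^q,
\end{equation}
with $F$ and $K$ continuously differentiable. We call an autonomous system \emph{stable} if it has a globally asymptotically stable equilibrium that is locally exponentially stable. The latter property is equivalent to a Hurwitz Jacobian.

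\begin{Def}\label{def}
Let $\mathcal N_i\neq\emptyset$. A controller \emph{serves} a sign pattern if the following holds for every $\pi\in\mathcal P$ with that pattern and every $c\in\R$: when all neighbors' outputs are held at $c$, the loop (\ref{agent}), (\ref{general}) is stable and $y_i=c$ at its equilibrium. A \emph{bank} of order $q$ is a set of controllers of order $q$ that together serve all $2^m$ patterns.
\end{Def}

Choosing a suitable member from a bank of size $2^r$ takes $r$ bits of information about the signs. Our objective is to find the smallest bank of each order. We also require the constructed controllers to give, in the network, bounded signals and $y_i(t)-y_j(t)\to0$ for all $i,j$.

The design involves smooth systems that depend on $\pi$ and on a frozen scalar $\xi$. Such a system is called stable if it is stable for each $(\xi,\pi)\in\R\times\mathcal P$. Its equilibrium $z^*(\xi,\pi)$ is then smooth by the implicit function theorem, and we write $\tilde z=z-z^*$. The symbol $\Gamma\ge1$ denotes a locally bounded function of the state and $\xi$ that may change from line to line. It never depends on $\pi$ or on a gain that is still to be chosen.

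\begin{Lem}\label{converse}
A stable system $\dot z=f(z,\xi,\pi)$ admits a smooth function $V(z,\xi,\pi)$ with
\begin{equation*}
|\tilde z|^2\le V\le\Gamma|\tilde z|^2,\quad V_zf\le-|\tilde z|^2,\quad|V_z|+|V_\xi|\le\Gamma|\tilde z|.
\end{equation*}
\end{Lem}

\textit{Proof.} Let $\Phi_t$ be the flow, and put $V=\int_0^\infty(|\Phi_t(z)-z^*|^2+|f(\Phi_t(z))|^2)dt$. The function $\Phi_t-z^*$ and its derivatives decay exponentially, locally uniformly in $(z,\xi,\pi)$, so $V$ is smooth. We have $V_zf=-|\tilde z|^2-|f|^2$. Integrating $-\frac{d}{dt}|\tilde z|^2\le|\tilde z|^2+|f|^2$ gives $V\ge|\tilde z|^2$. The other bounds hold because $V$ and its gradient in $(z,\xi)$ vanish at $z=z^*$. \hfill$\square$

\begin{Lem}\label{gain}
Let $\Gamma(z,\xi)\ge1$ and $N(\xi)>0$ be locally bounded. There is a smooth positive function $\rho$ of $(|z|^2,\xi)$ that is independent of $z$ on $|z|\le N(\xi)$ and satisfies $(\rho+|\nabla\rho|)\Gamma\le1$, where the gradient is taken in $(z,\xi)$.
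\end{Lem}

\textit{Proof.} Enlarge $N$ so that it is smooth. Let $\varsigma\ge0$ be smooth, vanish on $(-\infty,0]$, and tend to infinity at $+\infty$. Then $\Theta=\xi^2+\varsigma(|z|^2-N^2)$ is proper. Hence $\Gamma_1(t)=\sup_{\Theta\le t}(1+|\nabla\Theta|)\Gamma$ is finite and nondecreasing for $t\ge0$. Take a smooth $k$ with $0<k(t)\le e^{-t}/\Gamma_1(t)$, and set $\rho=\int_\Theta^\infty k(t)dt$. \hfill$\square$

A gain is called \emph{sufficiently small} if it comes from Lemma \ref{gain} with a sufficiently large $\Gamma$. Finitely many requirements of this kind can always be met together.

The last lemma provides the filter. For an integer $d\ge0$ and $\delta>0$, define the odd increasing diffeomorphisms
\begin{equation}\label{kappa}
\kappa_j(s)=\binom dj\int_0^s\langle t\rangle^{j\delta}dt,\quad 0\le j\le d.
\end{equation}
In particular, $\kappa_0(s)=s$. For $e\in\R^d$ and $\alpha\in\R$, put $e_{d+1}=0$ and
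\begin{equation*}
G_j(e,\alpha)=e_{j+1}-\kappa_j(\alpha+e_1)+\kappa_j(\alpha),\quad1\le j\le d.
\end{equation*}

\begin{Lem}\label{filter}
For $d\ge1$ there are $\delta,c_0\in(0,1]$ and a smooth $U(e,\alpha)\ge0$ such that, with $R=(1+\alpha^2+U)^{\delta/2}$,
\begin{gather}
e_1^2\le U,\qquad R^{2-2d}|e|^2\le U\le C|e|^2,\label{U1}\\
|U_{e_j}|\le C\sqrt U,\qquad|e_jU_{e_j}|+|U_\alpha|\le CU,\label{U2}\\
U_eG\le-c_0RU.\label{U3}
\end{gather}
\end{Lem}

\textit{Proof.} In this proof, $d\delta\le1$ and $C$ does not depend on $\delta$. Define $A$ by $(A\zeta)_j=\zeta_{j+1}-\binom dj\zeta_1$, with $\zeta_{d+1}=0$. Its characteristic polynomial is $(s+1)^d$. Choose $P\ge I$ and $c_1>0$ with $A^TP+PA\le-c_1P$.

For a free variable $U\ge0$, let
\begin{equation*}
M^2=1+\alpha^2+U,\quad R=M^\delta,\quad\zeta_j=R^{1-j}e_j,
\end{equation*}
and $Q=\zeta^TP\zeta$. Then $|Q_U|\le C\delta Q/M^2$ and $Q_\alpha=2\alpha Q_U$. Let $C\delta\le1/2$. For $e\ne0$, the $U$-derivative of $\ln(U/Q)$ is at least $1/(2U)$. So the equation $U=Q$ has a unique solution $U(e,\alpha)$, and $U(0,\alpha)=0$. At this solution, $k=1/(1-Q_U)\in[2/3,2]$. By the implicit function theorem, $U$ is smooth and
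\begin{equation*}
U_{e_j}=2kR^{1-j}(P\zeta)_j,\qquad U_\alpha=2k\alpha Q_U.
\end{equation*}
These formulas and $R\ge1$ give (\ref{U1}) and (\ref{U2}).

With $\vartheta(t)=\langle\alpha+t\rangle/M$, we have
\begin{equation*}
R^{1-j}G_j=R\Big[(A\zeta)_j-\binom dj\int_0^{e_1}(\vartheta^{j\delta}-1)dt\Big].
\end{equation*}
For $|t|\le\sqrt U$ we have $\vartheta\le\sqrt2$, and thus $|\vartheta^{j\delta}-1|\le2j\delta|\ln\vartheta|$. If $2\sqrt U\le\langle\alpha\rangle$, then $\vartheta\ge1/\sqrt5$ on this interval. Otherwise $\vartheta\ge|\alpha+t|/\sqrt{5U}$. In both cases $\int_{|t|\le\sqrt U}|\ln\vartheta|dt\le C\sqrt U$. Therefore $U_eG\le-k(c_1-C\delta)RU$, which proves (\ref{U3}) for small $\delta$. \hfill$\square$

\section{Consensus algorithm design and main result}
The design is local, so we drop the agent index. Fix $q\ge1$ and put
\begin{equation*}
d=q-1,\quad r=\lceil m/q\rceil,\quad p_b=m-(r-b)q\quad(1\le b\le r).
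\end{equation*}
With $p_0=0$, the sets $\{p_{b-1}+1,\dots,p_b\}$ divide $\{1,\dots,m\}$ into $r$ \emph{blocks}. The first has length $p_1\le q$, and the others have length $q$. Fix $\delta$ as in Lemma \ref{filter}; it plays no role if $d=0$.

Let $\sigma_0=1$, $\sigma_\ell=\sgn(g_1\cdots g_\ell)$, and $\chi_\ell=\sigma_{\ell-1}x_\ell$ for $1\le\ell\le m+1$. Then $\chi_1=y$, $|\bar\chi_\ell|=|\bar x_\ell|$, and
\begin{equation}\label{plant}
\dot\chi_\ell=|g_\ell|\chi_{\ell+1}+\phi_\ell(\bar\chi_\ell,\pi),\quad1\le\ell\le m,
\end{equation}
with smooth $\phi_\ell$. The controller states are $w\in\R^d$ and $\xi\in\R$. The state $\xi$ is frozen until the last step, and $\D$ denotes differentiation along (\ref{plant}) with $\xi$ frozen.

For $0\le k\le d$ and $1\le b\le r$, define
\begin{equation}\label{psi}
\begin{aligned}
\psi_k^0&=\binom{p_1-1}{k}(\chi_1-\xi),\\
\psi_k^b&=\psi_k^{b-1}+\mu_b^{2k}\kappa_{d-k}\big(\sinh(\rho_b\chi_{p_b+1})\big).
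\end{aligned}
\end{equation}
Here $\rho_b$ and $\mu_b$ are positive functions of $(|\bar\chi_{p_b}|^2,\xi)$ to be selected, and $\psi_k^0=0$ for $k\ge p_1$. Let $\Sigma_b$ be the system formed by the first $p_b$ equations of (\ref{plant}) and
\begin{equation}\label{w}
\dot w_j=w_{j+1}-\psi_{d-j}^b\quad(1\le j\le d),\qquad\psi_d^b=w_1,
\end{equation}
where $w_{d+1}=0$. The last equation determines the input $\chi_{p_b+1}$ smoothly and uniquely. As in backstepping \cite{krstic}, we make $\Sigma_1,\dots,\Sigma_r$ stable in turn. In each step, the plant states of the new block take over the role of the previous filter, which frees $w$ to be used again.

\noindent\textit{Step $b$ $(1\le b\le r)$:} If $b\ge2$, suppose that $\Sigma_{b-1}$ is stable. Write $p=p_b$, $\chi=\bar\chi_p$, $v=\chi_{p+1}$, $\rho=\rho_b$, and $\mu=\mu_b$. Throughout this step, $\Gamma$ depends only on $(\chi,\xi)$.

\emph{(a) Coordinates.} Define
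\begin{equation}\label{W}
W_1=\psi_d^{b-1},\quad W_{j+1}=\D W_j+\psi_{d-j}^{b-1}\quad(1\le j\le d),
\end{equation}
and $S=W_{d+1}$. These functions are used only in the analysis. We claim that there are global coordinates $(z,S)$ for $\chi\in\R^p$ in which
\begin{equation}\label{normal}
\dot z=f(z,S),\qquad\dot S=\beta(z,S)\big(v-v_0(z,S)\big),
\end{equation}
where $\beta>0$ and $\dot z=f(z,0)$ is stable.

For $b=1$ we have $S=(\D+1)^{p-1}(\chi_1-\xi)$. The coordinates $z=(\D^k(\chi_1-\xi))_{k=0}^{p-2}$ then have the required properties; $z$ is absent if $p=1$.

For $b\ge2$, put $p'=p_{b-1}$ and $z=(\bar\chi_{p'},W_1,\dots,W_d)$. The function $W_1$ depends on $\bar\chi_{p'+1}$ and is an increasing diffeomorphism in its last argument. By induction on $j$, the function $W_j$, $2\le j\le d+1$, depends on $\bar\chi_{p'+j}$ and is affine in its last argument with positive slope. Since $p=p'+d+1$, the map $\chi\mapsto(z,S)$ is a triangular diffeomorphism, and $\beta=|g_p|\partial S/\partial\chi_p>0$. Comparing (\ref{W}) with (\ref{w}) shows that $\dot z=f(z,0)$ is exactly $\Sigma_{b-1}$, with $W_j$ in place of $w_j$. This proves the claim.

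\emph{(b) Choice of $\rho$.} Let $h=\arsinh\circ\,\kappa_d^{-1}$, an odd diffeomorphism with $h'>0$. We choose $\rho$ so that (\ref{normal}) is stable under the ideal feedback
\begin{equation}\label{ideal}
v=-h(S)/\rho.
\end{equation}
Let $V$ be given by Lemma \ref{converse} for $f(z,0)$. Let $P>0$ solve $f_z^TP+Pf_z=-2I$ at $(z^*,0)$. By compactness of $\mathcal P$, there are positive continuous functions $\epsilon_1,\epsilon_2,\epsilon_3,N$ of $\xi$ with the following properties for all $\pi$.
\begin{itemize}
\item On $\mathcal B=\{\tilde z^TP\tilde z+S^2\le\epsilon_1\}$ we have $f_z^TP+Pf_z\le-I$, $|\chi|<N$, and $|v_0|<N$.
\item The set $\{V+S^2\le\epsilon_2\}$ lies in $\mathcal B$.
\item If $V+S^2\ge\epsilon_2$, then $|\tilde z|^2+S^2\ge\epsilon_3$.
\end{itemize}
Take $\rho$ from Lemma \ref{gain} with this $N$, so that $\rho$ is constant on $\mathcal B$. Under (\ref{ideal}),
\begin{equation*}
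\tfrac{d}{dt}(V+S^2)\le-|\tilde z|^2+\Gamma|S|-S^2/(\rho\Gamma).
\end{equation*}
If $2\rho\Gamma\le1$ and $\rho\Gamma^3\le\epsilon_3$, the right side is at most $-|\tilde z|^2-S^2+\epsilon_3/2$. Every solution therefore exists for all $t\ge0$ and eventually stays in $\mathcal B$. On the part of $\mathcal B$ where $|h(S)|\ge\rho N$, we have $\dot S\sgn S\le-\beta(N-|v_0|)<0$. So every solution eventually stays in the compact set
\begin{equation*}
\mathcal B_0=\mathcal B\cap\{|h(S)|\le\rho N\},
\end{equation*}
which is convex in the coordinates $(z,S)$.

On $\mathcal B_0$ we have $|v|\le N$. Hence the closed-loop Jacobian $J$ has upper-left block $f_z$, off-diagonal blocks bounded independently of $\rho$, and lower-right entry at most $\Gamma-\beta h'(S)/\rho$. For sufficiently small $\rho$, it follows that
\begin{equation*}
J^T\hat P+\hat PJ\le-I/2\quad\text{on }\mathcal B_0,\qquad\hat P=\diag(P,1).
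\end{equation*}
Thus the velocity of each solution decays exponentially, and the solution converges to an equilibrium in $\mathcal B_0$. By the same inequality and convexity, this equilibrium is unique and has a Hurwitz Jacobian. The ideal loop is stable.

We impose one more requirement. For each $y$, (\ref{plant}) has a unique rest point $(\chi_1,\dots,\chi_{m+1})=X(y,\pi)$ with $\chi_1=y$, and $X$ is smooth. Let $\Psi_b(y,\xi,\pi)$ be the value of $\kappa_d(\sinh(\rho v))$ at this point. For sufficiently small $\rho$,
\begin{equation}\label{strip}
|\Psi_b|+|\partial_y\Psi_b|+|\partial_\xi\Psi_b|\le\frac1{2r}\quad\text{if }|y-\xi|\le1.
\end{equation}
The gain $\rho$ is now fixed. If $d=0$, the ideal loop is $\Sigma_b$, and we set $\mu=1$.

\emph{(c) Choice of $\mu$ for $d\ge1$.} In $\Sigma_b$, put
\begin{equation*}
\eta_j=\mu^{-2(d-j+1)}(w_j-W_j),\quad1\le j\le d+1.
\end{equation*}
Then $\eta_1=\sinh(\rho v)$ and $\eta_{d+1}=-S$. By (\ref{psi})--(\ref{W}),
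\begin{equation*}
\dot\eta_j=\mu^{-2}\big(\eta_{j+1}-\kappa_j(\eta_1)\big)-2(d-j+1)\frac{\dot\mu}{\mu}\eta_j
\end{equation*}
for $1\le j\le d$. Let $\alpha=\kappa_d^{-1}(-S)$ and $e_j=\eta_j-\kappa_{j-1}(\alpha)$, so that $e_{d+1}=0$. The variables $(\chi,e_1,\dots,e_d)$ are global coordinates for $\Sigma_b$, and
\begin{equation}\label{e}
\begin{aligned}
\dot e_j={}&\mu^{-2}G_j(e,\alpha)-\kappa_{j-1}'(\alpha)\dot\alpha\\
&-2(d-j+1)\frac{\dot\mu}{\mu}\big(e_j+\kappa_{j-1}(\alpha)\big).
\end{aligned}
\end{equation}
The input $v$ differs from (\ref{ideal}) by $\varpi/\rho$, where $\varpi=\arsinh(\alpha+e_1)-\arsinh\alpha$. Since $\arsinh$ is $1$-Lipschitz and grows logarithmically, (\ref{U1}) gives
\begin{equation}\label{varpi}
|\varpi|\le\min\{\sqrt U,\,CR\}.
\end{equation}

Now let $V$ and $\tilde\chi$ refer to the ideal loop of part (b), through Lemma \ref{converse}. Along $\Sigma_b$,
\begin{equation*}
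\dot V\le-|\tilde\chi|^2+\Gamma|\tilde\chi|\sqrt U,\qquad|\dot\chi|+|\dot\alpha|\le\Gamma(|\tilde\chi|+|\varpi|).
\end{equation*}
Let $\mu\le1$ and $\varepsilon=\mu+|\nabla\mu|$. From (\ref{U2}), (\ref{U3}), (\ref{e}), and then (\ref{varpi}),
\begin{align*}
\dot U&\le-c_0\mu^{-2}RU+\frac{\varepsilon\Gamma}{\mu}(U+\sqrt U)(|\tilde\chi|+|\varpi|)\\
&\le-c_0\mu^{-2}RU+\frac{\varepsilon\Gamma}{\mu}\big(RU+|\tilde\chi|\sqrt U\big).
\end{align*}
Since $\varepsilon/\mu\ge1$ and $R\ge1$, Young's inequality yields
\begin{equation*}
\dot V+\dot U\le-(c_0-\varepsilon\Gamma)\big(|\tilde\chi|^2+\mu^{-2}RU\big).
\end{equation*}
Here $\Gamma$ depends neither on $\mu$ nor on $w$. Choose $\mu$ by Lemma \ref{gain} so that $\varepsilon\Gamma\le c_0/2$. By (\ref{U1}), the function $V+U$ is proper and is comparable to $|\tilde\chi|^2+|e|^2$ near its zero. Hence $\Sigma_b$ is stable.

\noindent\textit{Step $r+1$:} It remains to move $\xi$. Let $Z=(\bar\chi_m,w)$ be the state of $\Sigma_r$, and let $Y(\xi)$ be the output at its equilibrium; the dependence on $\pi$ is suppressed. By (\ref{w}), the rest point $X(y,\pi)$ extends to an equilibrium of $\Sigma_r$ exactly when
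\begin{equation*}
\psi_0^r=y-\xi+\textstyle\sum_b\Psi_b=0.
\end{equation*}
By (\ref{strip}), this equation has a solution with $|y-\xi|\le1/2$, which must be $Y(\xi)$. Implicit differentiation gives $1/3\le Y'\le3$. In particular, $Y$ is an increasing diffeomorphism of $\R$.

Let $V$ now be given by Lemma \ref{converse} for $\Sigma_r$. Use Lemma \ref{gain} to choose a gain $\gamma(|Z|^2,\xi)\le1$ such that, for all $\pi$,
\begin{equation}\label{gamma}
\begin{gathered}
\gamma|V_\xi|\le\tfrac29|\tilde Z|,\qquad\gamma=\gamma^0(\xi)\ \text{ if }|\tilde Z|\le1,\\
4\gamma(1+|V_\xi|)\le|\tilde Z|^2\ \text{ if }V\ge1.
\end{gathered}
\end{equation}
The complete controller of agent $i$ is
\begin{equation}\label{controller}
\begin{aligned}
u&=\frac{\sigma_m}{\rho_r}\arsinh\frac{w_1-\psi_d^{r-1}}{\mu_r^{2d}},\\
\dot w_j&=w_{j+1}-\psi_{d-j}^r,\quad1\le j\le d,\\
\dot\xi&=\gamma\nu_i,\qquad\nu_i=\textstyle\sum_j\bar a_{ij}(\tanh y_j-\tanh y_i).
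\end{aligned}
\end{equation}
It is smooth and has $q$ states. Its gains depend on $x$ only through norms, and they do not depend on the graph. In (\ref{psi}) we have $\chi_{p_b+1}=\sigma_{p_b}x_{p_b+1}$. So the only information about $\pi$ that (\ref{controller}) uses, beyond the known bounds, consists of the $r$ signs
\begin{equation}\label{signs}
\sigma_{p_b}=\sgn(g_1\cdots g_{p_b}),\quad1\le b\le r.
\end{equation}
Knowing these is the same as knowing the sign of the product of the gains in each block.

\begin{Thm}\label{main}
Consider the agents (\ref{agent}) under Assumption \ref{asu}. Let $q\ge1$ and $r=\lceil m/q\rceil$.

(i) Suppose that $\mathcal G$ contains a directed spanning tree and that each agent runs (\ref{controller}) with its correct signs (\ref{signs}). Then, for every initial condition, all states and inputs are bounded and all outputs converge to one common constant.

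(ii) For an agent with at least one neighbor, the $2^r$ controllers (\ref{controller}) obtained from all choices of the signs form a bank.

(iii) No controller of order $q$ serves more than $2^{m-r}$ sign patterns, and no controller of order zero serves any.

Consequently, the smallest bank of order $q$ has exactly $2^{\lceil m/q\rceil}$ members.
\end{Thm}

\textit{Proof.} We first consider one agent with correct signs and use only $|\nu|\le2$. By (\ref{gamma}),
\begin{equation*}
\dot V+|\dot\xi|\le-|\tilde Z|^2/2\quad\text{whenever }V\ge1.
\end{equation*}
Thus $V\le\max\{V(0),1\}$. Together with $|\dot\xi|\le2$, this excludes finite escape. If $V>1$ held forever, then $\xi$ and $Z$ would be bounded and $|\tilde Z|$ would be bounded away from zero, contradicting $V\ge0$. Hence there is a time $T$ after which $|\tilde Z|^2\le V\le1$ and $\dot\xi=\gamma^0(\xi)\nu$.

For $c\in\R$, put $\tilde y=\tanh y-\tanh c$ and
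\begin{equation*}
H=9V+2\int_{Y^{-1}(c)}^\xi\frac{\tanh Y(s)-\tanh c}{\gamma^0(s)}ds.
\end{equation*}
This function is nonnegative and proper in $(Z,\xi)$, because $Y$ is increasing and onto and $\gamma^0\le1$. Since $|y-Y(\xi)|\le|\tilde Z|$, for $t\ge T$ we obtain
\begin{equation}\label{H}
\begin{aligned}
\dot H&\le-9|\tilde Z|^2+4|\tilde Z||\nu|+2\tilde y\nu\\
&\le(\tilde y+\nu)^2-\tilde y^2-\nu^2/2-|\tilde Z|^2.
\end{aligned}
\end{equation}

(i) Take $T$ and $c$ common to all agents. We have $\tilde y_i+\nu_i=\sum_j\bar a_{ij}\tilde y_j$, so convexity gives
\begin{equation}\label{net}
\dot H_i\le\textstyle\sum_j\bar a_{ij}\tilde y_j^2-\tilde y_i^2-\nu_i^2/2-|\tilde Z_i|^2.
\end{equation}
We treat $\mathcal V_1$ first and then the whole network.

\textit{C1 (the agents in $\mathcal V_1$):} Multiply (\ref{net}) by $\lambda_i$ and sum over $\mathcal V_1$. The terms $\tilde y_j^2$ cancel, so $\nu_i,\tilde Z_i\in\mathcal L_2$ for $i\in\mathcal V_1$. The kernel of $I-\bar A_1$ consists of the constant vectors. Hence $\tanh y_i-\tanh y_j\in\mathcal L_2$, and therefore
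\begin{equation}\label{diff}
\tanh Y_i(\xi_i)-\tanh Y_j(\xi_j)\in\mathcal L_2,\quad i,j\in\mathcal V_1.
\end{equation}
For $t\ge T$, the quantity
\begin{equation*}
\sum_{i\in\mathcal V_1}\lambda_i\int_{Y_i^{-1}(c)}^{\xi_i(t)}\frac{ds}{\gamma_i^0(s)}
\end{equation*}
has time derivative $\sum_{i\in\mathcal V_1}\lambda_i\nu_i=0$. It is continuous in $c$ and takes both signs. Fix $c$ so that it vanishes. Then, at every $t\ge T$, the number $c$ lies between the smallest and the largest of the $Y_i(\xi_i(t))$, $i\in\mathcal V_1$. With (\ref{diff}), this gives $\tilde y_i\in\mathcal L_2$ for $i\in\mathcal V_1$.

\textit{C2 (all agents):} With this $c$, let $E_i(t)=\int_T^t\tilde y_i^2ds$. Integrating (\ref{net}) yields
\begin{equation*}
H_i(t)+E_i(t)\le H_i(T)+\textstyle\sum_j\bar a_{ij}E_j(t).
\end{equation*}
The $E_j$ with $j\in\mathcal V_1$ are bounded, and $(I-\bar A_2)^{-1}$ has nonnegative entries. Hence all $E_i$ are bounded, and so are all $H_i$. Thus all states and inputs are bounded. Barbalat's lemma gives $\tilde y_i\to0$, that is, $y_i\to c$ for every $i$.

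(ii) Use the member with the correct signs, and hold the neighbors' outputs at $c$. Then $\nu=-\tilde y$, and (\ref{H}) gives $\dot H\le-\tilde y^2-|\tilde Z|^2$. Every solution is therefore bounded and converges to the equilibrium $\tilde Z=0$, $\xi=Y^{-1}(c)$. Near this point, the inequality holds from $t=0$. Both $H$ and $\tilde y^2+|\tilde Z|^2$ are comparable there to $|\tilde Z|^2+|\xi-Y^{-1}(c)|^2$, since $Y'\ge1/3$. The equilibrium is thus exponentially stable.

(iii) Let (\ref{general}) serve at least one pattern. Take $c=0$, $\theta=0$, and $|g_\ell|=\underline g$. For $\tau=0$, the equilibria are the solutions of
\begin{equation*}
x_2=\dots=x_m=0,\qquad F=0,\qquad K=0.
\end{equation*}
These equations do not involve the signs. All served patterns therefore have the same unique equilibrium. Linearize the controller there as
\begin{equation*}
\dot\omega=A_c\omega+B_cx,\qquad u=C_c\omega+D_cx.
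\end{equation*}
Put $\Delta(s)=\det(sI-A_c)$, with $\Delta=1$ for order zero, and
\begin{equation*}
[n_1(s),\dots,n_m(s)]=C_c\operatorname{adj}(sI-A_c)B_c+\Delta(s)D_c.
\end{equation*}
Each $n_\ell$ has degree at most $q$. With $\hat g_\ell=g_\ell\cdots g_m$, the closed-loop characteristic polynomial is
\begin{equation}\label{char}
\Pi(s)=s^m\Delta(s)-\sum_{\ell=1}^m\hat g_\ell s^{\ell-1}n_\ell(s).
\end{equation}
For a served pattern it is monic and Hurwitz, so all its coefficients are positive.

Fix a served pattern and let $\tau$ vary near zero. By the implicit function theorem and uniqueness, the equilibrium is a differentiable function of $\tau$. It satisfies $x_1=0$ and $x_{\ell+1}=-\tau_\ell/g_\ell$ for $1\le\ell\le m$. Differentiating at $\tau=0$ shows that the linearized controller has steady states with $x_1=0$ and arbitrary $(x_2,\dots,x_m,u)$. Every steady state satisfies $B_cx=-A_c\omega$, and hence $\Delta(0)u=\sum_\ell n_\ell(0)x_\ell$. It follows that
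\begin{equation}\label{imp}
\Delta(0)=n_2(0)=\dots=n_m(0)=0.
\end{equation}
This rules out order zero.

By (\ref{char}) and (\ref{imp}), the coefficient of $s^k$ in $\Pi$, for $1\le k\le m$, is a homogeneous linear form in those $\hat g_\ell$ with $k-q<\ell\le k$. In particular, the coefficient of $s^{p_b}$ involves only block $b$. Reversing all $\hat g_\ell$ in that block negates this coefficient and leaves the coefficients of the other powers $s^{p_{b'}}$ unchanged.

The sign patterns of $g$ and $\hat g$ correspond bijectively. The $r$ block reversals divide them into $2^{m-r}$ classes of size $2^r$. In each class, at most one pattern makes all $r$ coefficients positive. Thus at most $2^{m-r}$ patterns are served. \hfill$\square$

\begin{Rem}
The proof also settles the corresponding stabilization problem. Consider one plant with $\tau=0$ and $\varphi_\ell(0)=0$, and ask that each sign pattern be made stable, with $x=0$ at the equilibrium, by a controller of order $d\ge0$. The least number of controllers is $2^{\lceil m/(d+1)\rceil}$. For sufficiency, use $\Sigma_r$ with $\xi=0$ and $q=d+1$. For necessity, omit (\ref{imp}) and use the coefficients of $s^{p_b-1}$ in (\ref{char}), where now $\deg n_\ell\le d$.
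\end{Rem}

The lower bound concerns the controllers of Definition \ref{def}. It does not apply to adaptive schemes whose search variables may settle at many different values. Such a search can, however, be run over our bank. The following supervisor is a simple instance of falsification-based switching \cite{fu,safonov}.

Each agent tries the members of its bank in a fixed order and keeps $(w,\xi)$ continuous. Let $\mathcal P'\subset\mathcal P$ be the set of parameters whose signs (\ref{signs}) match the active member. Write (\ref{agent}) as $\dot x=\mathsf f(x,u,\pi)$, and let
\begin{equation*}
\mathcal J(t)=\min_{\pi\in\mathcal P'}\int_0^t\Big|x(s)-x(0)-\int_0^s\mathsf f(x,u,\pi)ds'\Big|^2ds.
\end{equation*}
The active member is discarded as soon as $(t+|Z|)\mathcal J\ge1$. This supervisor relies on noise-free measurements, and its memory is not counted in $q$.

\begin{Cor}
Let Assumption \ref{asu} hold, let $\mathcal G$ contain a directed spanning tree, and let all signs be unknown. With the above supervisor, each agent switches at most $2^{\lceil m/q\rceil}-1$ times. All $x_i,w_i,\xi_i,u_i$ are bounded, and the outputs converge to a common constant.
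\end{Cor}

\textit{Proof.} The correct member has $\mathcal J\equiv0$ and is never discarded, which bounds the number of switches. Consider the last member used by an agent on the maximal interval $[0,t_f)$. The function $\mathcal J$ is nondecreasing. If it becomes positive, then $t+|Z|$ is bounded on $[0,t_f)$. Otherwise, the sets of parameters in $\mathcal P'$ that reproduce the data up to time $t$ are nonempty, compact, and nested. They have a common point, so after its last switch the agent follows a trajectory of a closed loop with correct signs.

Neither alternative allows finite escape, so $t_f=\infty$. This excludes the first alternative, and Theorem \ref{main}(i) applies after the last switch in the network. \hfill$\square$

If the bounds in Assumption \ref{asu} are unknown too, an agent can run through the banks for $1/\underline g=\bar g=\bar\theta=\bar\tau=1,2,\dots$ in succession. The same proof gives consensus and boundedness after finitely many switches.

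\section{Illustrative examples}
Both examples are worked analytically.

\textbf{Example 1:} Let $m=2$, with both gains unknown, as in the second example of \cite{wang}. A bank of order one needs four members. For $q=2$, the controller (\ref{controller}) becomes
\begin{gather*}
u=\sgn(g_1g_2)\frac{\arsinh\eta}{\rho_1},\qquad\eta=\frac{w-x_1+\xi}{\mu_1^2},\\
\dot w=\xi-x_1-\kappa_1(\eta),\qquad\dot\xi=\gamma\nu_i.
\end{gather*}
The two members differ only in the sign of $u$, so the supervisor switches at most once. The state $x_2$ enters only through $x_2^2$, inside the gains. It cannot in general be dropped altogether, because the class includes $\dot x_1=x_2$, $\dot x_2=x_2^3+u$ \cite{mazenc}.

\textbf{Example 2:} Let $m=4$, $\theta_i=0$, and $|g_{i,\ell}|=1$. For this linear class, the reuse of one filter state by two blocks can be seen with constant gains. Put $\chi_3=\sgn(g_1g_2)x_3$ and $u=\sgn(g_1g_2g_3g_4)v$, where
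\begin{gather*}
v=w-15x_1-15\chi_3,\qquad\dot w=\xi-6x_1-20\chi_3-6v,\\
\dot\xi=\textstyle\sum_j\bar a_{ij}(y_j-y_i).
\end{gather*}
The signals $\chi_3$ and $v$ differ from $\ddot y_i$ and $y_i^{(4)}$ by constants. Differentiating $v$ twice therefore gives
\begin{equation*}
(d/dt+1)^6y_i=\textstyle\sum_j\bar a_{ij}y_j.
\end{equation*}
All characteristic roots of the network lie in the disk $|s+1|\le1$. If $\mathcal G$ contains a spanning tree, the root $s=0$ is simple, and consensus is exponential. Four controllers of order two thus cover all sixteen sign patterns. By Theorem \ref{main}(iii), no three controllers of order two form a bank, even if they are nonlinear.

\section{Conclusion}
For strict-feedback agents with known parameter bounds and constant mismatched disturbances, the smallest bank of order $q$, in the sense of Definition \ref{def}, has $2^{\lceil m/q\rceil}$ members. An optimal bank achieves global consensus from neighbors' outputs on every directed graph with a spanning tree, without growth conditions on the nonlinearities. Its gains are obtained by compactness and domination, and the resulting feedback may be very aggressive. How the count changes under a bound on the feedback gain, or under measurement noise, remains open.

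\end{document}
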